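# The Shape of the Control Set and Maximum-Norm Stability of Optimal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which control sets an optimal state remains Lipschitz stable in the maximum norm when coercivity in the control is lost. We answer this for least-squares tracking by the system $z^{(r)}=u$, with a compact convex control set $U$ and a quadratic control cost of weight $\alpha$. For $\alpha=0$, the optimal state is a Lipschitz function of the target if and only if $U$ is a polytope ($r=1$) or a parallelotope ($r\ge2$). The Lipschitz constant stays bounded as $\alpha\downarrow0$ if and only if $U$ is a polytope ($r=1$) or a rectangular box ($r\geq2$). It is always $O(\alpha^{-1/(4r)})$, and this order is attained along a sequence exactly when $U$ is not a polytope. For polytopes ($r=1$) and boxes ($r\ge2$), we extend the uniform estimate to problems with a constant input matrix, nonlinearities in an output of relative degree $r$, and a free terminal state. Coercivity is assumed only in the output, so singular and chattering controls are allowed.

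**Key Words.** Lipschitz stability, Control constraints, Singular control, Regularization, Spline projectors.

**AMS Classification.** 49K40, 49N10, 41A15.

## 1. Introduction

Dontchev, Hager, Poore, and Yang [7] prove that the solution of a nonlinear control problem is Lipschitz stable in $L^\infty$ under independence, controllability, and coercivity assumptions. The last of these bounds the second variation below by $\alpha(\|x\|_2^2+\|u\|_2^2)$. The control term is what carries their $L^2$ estimate over to $L^\infty$, and the resulting constant deteriorates as $\alpha\downarrow0$. For stability of the control, assumptions of this type are also necessary [8]. The state can behave better: in a linear tracking problem it is nonexpansive in $L^2$ for every $\alpha\ge0$. We ask when the $L^\infty$ estimate for the state survives too. The answer depends on the shape of the control set, which enters [7] only through smoothness and constraint qualifications.

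In Section 2 we state the classification for a chain of integrators. Sections 3 and 4 prove the upper and lower bounds. For example, without a control cost, a planar point steered by its velocity is stable for a triangular control set and unstable for a disk. If it is steered by its acceleration, the triangle is unstable as well. An oblique parallelogram is then stable at $\alpha=0$, yet its Lipschitz constant tends to infinity as $\alpha\downarrow0$. Thus regularization can destroy a stability estimate.

In Section 5 we treat a class of nonlinear problems, with coercivity imposed on $\varepsilon$-active subspaces as in [7]. Earlier stability results without a control cost include those for bang-bang controls under growth conditions on the switching function [6], [13], and Felgenhauer's theorem [9] for a scalar bang-singular-bang control. These results also estimate the control in $L^1$. We estimate only the output and the adjoint, but assume nothing about the switching structure. Coercivity in the state or the integrated control is familiar from [1], [4], and [10]. Casas, Domínguez Corella, and Jork [5] use it to obtain $L^2$ Lipschitz stability of states in elliptic problems.

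The uniform bounds rest on an estimate for spline projectors. In the scalar case this is essentially Shadrin's theorem [15] (see also [16]). Lebair and Shen [11] used that theorem to prove a uniform Lipschitz property of scalar spline estimators with a sign-constrained derivative. Theirs is the closest positive result that we know; for a scalar control, the question of shape does not arise. We need vector-valued splines, with linearly dependent directions when $r=1$, and prove the required estimate in the Appendix.

## 2. The Tracking Problem

Fix an integer $r\ge1$ and a nonempty compact convex set $U\subset R^m$. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $\Pi_V$ for the orthogonal projector onto a subspace $V$, and $W^+$ for the pseudoinverse of a matrix $W$. If $F$ is a face of $U$, then $\Pi_F$ is the projector onto the subspace parallel to $F$. The letters $C$ and $c$ denote generic positive constants.

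Let $k(t)=t^{r-1}/(r-1)!$ for $t>0$ and $k(t)=0$ otherwise, and put
$$(Su)(t)=\int_0^1k(t-\tau)u(\tau)\,d\tau .$$
Thus $z=Su$ solves $z^{(r)}=u$ with zero initial data, while $\sigma=S^*g$ solves $(-1)^r\sigma^{(r)}=g$ with zero terminal data. Given $y\in L^\infty$ and $\alpha\ge0$, consider
$$\text{minimize }\ \tfrac12\|z-y\|_2^2+\tfrac\alpha2\|u\|_2^2\quad\text{subject to}\quad z=Su,\quad u(t)\in U\ \text{ a.e.}\tag{1}$$
There is a unique optimal state $z_\alpha(y)$, characterized by the Minimum Principle
$$\sigma=S^*(z-y),\qquad u(t)\in\operatorname*{argmin}_{v\in U}\left\{\sigma(t)\cdot v+\tfrac\alpha2|v|^2\right\}.\tag{2}$$
Let $\kappa_\alpha\in[0,\infty]$ be the Lipschitz constant of $z_\alpha:L^\infty\to L^\infty$.

A *parallelotope* is a set $v_0+E[0,1]^d$, where $E$ has independent columns. It is a *box* if these columns are orthogonal.

**Theorem 1.**

(a) *$\kappa_0<\infty$ if and only if either $r=1$ and $U$ is a polytope, or $r\ge2$ and $U$ is a parallelotope.*

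(b) *$\kappa_\alpha$ is bounded as $\alpha\downarrow0$ if and only if either $r=1$ and $U$ is a polytope, or $r\ge2$ and $U$ is a box.*

(c) *$\kappa_\alpha\le C\alpha^{-1/(4r)}$ for $0<\alpha\le1$. Moreover, $\alpha^{1/(4r)}\kappa_\alpha\to0$ as $\alpha\downarrow0$ if and only if $U$ is a polytope. For a Euclidean ball of dimension at least two, $\kappa_\alpha\ge c\alpha^{-1/(4r)}$ for all small $\alpha>0$.*

(d) *If $\kappa_0=\infty$ and $v_0$ is an exposed point of $U$, then $z_0$ is not Lipschitz in any $L^\infty$ neighborhood of the target $Sv_0$.*

For $r\ge2$ and a polytope that is not a box, we show that $\kappa_\alpha\to\infty$, but we do not determine the exact order of growth.

The proof compares $z_\alpha$ with a family of linear maps. Let $W$ be a finite measure on $[0,1]$ whose values are symmetric positive semidefinite matrices; functions are regarded as densities. Consider
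$$z=-S(W\sigma),\qquad\sigma=S^*(z-y).\tag{3}$$
The operator $K=SWS^*$ is positive semidefinite on $L^2$, so (3) has the unique solution $z=T_Wy$, where $T_W=I-(I+K)^{-1}$. This solution satisfies
$$\|z\|_2^2+\langle\sigma,W\sigma\rangle=\langle y,z\rangle.\tag{4}$$
We write $\|T_W\|$ for the operator norm on $L^\infty$.

The map $\tau\mapsto k(\cdot-\tau)$ is continuous into $L^2$. Hence weak* convergence of measures $W_n$ to $W$ implies $T_{W_n}\to T_W$ in the $L^2$ operator norm, and therefore
$$\|T_W\|\le\liminf\|T_{W_n}\|.\tag{5}$$

## 3. Upper Bounds

In the next two lemmas, $\mathcal B$ is a finite set of nonzero vectors in $R^m$, which is assumed to be linearly independent if $r\ge2$. The first lemma is proved in the Appendix.

**Lemma 1.** *The orthogonal projector of $L^2$ onto the span of any finite family of functions $b\,k(\cdot-\tau)$, with $b\in\mathcal B$ and $0\le\tau<1$, has $L^\infty$ norm at most $C(r,\mathcal B)$.*

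**Lemma 2.** *If $W=\sum_{b\in\mathcal B}w_b\,bb^T$ with $0\le w_b\in L^\infty$, then $\|T_W\|\le C(r,\mathcal B)$.*

*Proof.* By (5), it suffices to consider finite sums of point masses in $[0,1)$. Then $K=\sum c_i\,\phi_i\otimes\phi_i$, where $c_i\ge0$ and the $\phi_i$ are functions as in Lemma 1. We use a classical property of weighted least squares (compare [2]).

For a closed subspace $X$, let $R=R(X,K)$ send $g$ to the minimizer of $\|v-g\|_2^2+\langle Kv,v\rangle$ over $X$. Then
$$R(X,K+c\,\phi\otimes\phi)=R-\frac{c}{1+c\langle\phi,R\phi\rangle}\,R\phi\otimes R\phi .$$
This operator lies on the segment from $R(X,K)$ to its limit as $c\to\infty$, which is $R(X\cap\phi^\perp,K)$. Removing the terms of $K$ one at a time, we find that $T_W=I-R(L^2,K)$ is a convex combination of the projectors in Lemma 1. □

*Proof of the upper bounds in Theorem 1.*

*Step 1 (Uniform Bounds).* Let $U$ be a polytope and $\alpha>0$. Condition (2) says that $u=\pi(-\sigma/\alpha)$, where $\pi$ is the Euclidean projection onto $U$. On the preimage of the relative interior of a face $F$, the map $\pi$ is affine with linear part $\Pi_F$. Integrating along a segment gives
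$$\pi(v)-\pi(v')=\sum_F\theta_F\Pi_F(v-v'),\qquad\theta_F\ge0,\quad\sum_F\theta_F=1,$$
with $\theta_F$ Borel in $(v,v')$. Choose an orthonormal basis for the subspace parallel to each face, and let $\mathcal B$ be the union of these bases. Subtracting the optimality conditions for two targets, we obtain
$$z_\alpha(y)-z_\alpha(y')=T_W(y-y'),\qquad W=\alpha^{-1}\sum_{b\in\mathcal B}w_b\,bb^T,\quad0\le w_b\le1.\tag{6}$$
For a box, $\mathcal B$ can be taken to consist of the edge directions. Lemma 2 now gives sufficiency in (b).

As $\alpha\downarrow0$, every weak limit of the optimal controls solves the problem with $\alpha=0$. Since $S:L^2\to L^\infty$ is compact, $z_\alpha(y)\to z_0(y)$ uniformly. This gives sufficiency in (a) when $r=1$. For a parallelotope, write $u=v_0+Ev$ and regularize by $\frac\alpha2\|v\|_2^2$ instead. The same argument applies, with $\mathcal B$ the columns of $E$.

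*Step 2 (General Sets).* For any $U$, the differences $\Delta$ of two solutions of (2) satisfy
$$\|\Delta z\|_2^2+\alpha\|\Delta u\|_2^2\le\langle\Delta y,\Delta z\rangle .$$
With $h=\alpha^{1/(2r)}\le1$, the Sobolev inequality on intervals of length $h$ gives
$$\|\Delta z\|_\infty\le Ch^{-1/2}\left(\|\Delta z\|_2+h^r\|\Delta u\|_2\right)\le Ch^{-1/2}\|\Delta y\|_2 .$$
This is the first assertion of (c).

*Step 3 (Polytopes Do Not Attain This Order).* Suppose that some polytope does. Then there are $\alpha_n=h_n^{2r}\to0$, weights $W_n$ as in (6), and solutions of (3) with $\|y_n\|_\infty\le1$ and $|z_n(t_n)|\ge ch_n^{-1/2}$. Extend $W_n$, $y_n$, and $z_n$ by zero to $t<0$, and extend $\sigma_n$ there as a polynomial of degree less than $r$.

Pass to a subsequence along which $(1-t_n)/h_n$ either tends to infinity or is bounded. In the first case put $J=R$. In the second, replace $t_n$ by $1$ and put $J=(-\infty,0]$. Define
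$$\hat z_n(\tau)=h_n^{1/2}z_n(t_n+h_n\tau),\qquad\hat\sigma_n(\tau)=h_n^{1/2-r}\sigma_n(t_n+h_n\tau),$$
and express the weights $w_{b,n}$ in the variable $\tau$. By (3) and (4),
$$\hat z_n^{(r)}=-\sum_bw_{b,n}(b\cdot\hat\sigma_n)b,\qquad(-1)^r\hat\sigma_n^{(r)}=\hat z_n+O(h_n^{1/2}),$$
$$\int|\hat z_n|^2+\sum_b\int w_{b,n}(b\cdot\hat\sigma_n)^2\le1 .$$
Thus $\hat z_n$ is bounded in $H^r$. Along a subsequence it converges locally uniformly to a nonzero $\hat z\in L^2(J)$, and $w_{b,n}\to w_b$ weak*.

If $w_b=0$, the Schwarz inequality shows that $w_{b,n}\,b\cdot\hat\sigma_n\to0$ locally in $L^1$. If $w_b\ne0$, the forms $\int w_{b,n}q^2$ over a suitable bounded interval are eventually uniformly positive definite on polynomials $q$ of degree less than $r$. Since $b\cdot\hat\sigma_n$ is locally bounded in $H^r$ up to such a polynomial, it is locally bounded in $H^r$.

Let $V$ be the span of the $b$ with $w_b\ne0$, and let $\hat\sigma$ be a subsequential limit of $\Pi_V\hat\sigma_n$. Then
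$$\hat z^{(r)}=-\sum_bw_b(b\cdot\hat\sigma)b,\qquad(-1)^r\hat\sigma^{(r)}=\Pi_V\hat z,$$
and $\hat\sigma$ has zero terminal data if $J\ne R$. The component of $\hat z$ orthogonal to $V$ is a polynomial in $L^2(J)$, so it vanishes. Also $|\hat\sigma^{(r-j)}(\tau)|\le C(1+|\tau|)^{j-1/2}$ for $1\le j\le r$.

Multiply the first equation by $\chi(\tau/L)\hat\sigma$, where $\chi\ge0$ is a smooth cutoff equal to one on $[-1,1]$, and integrate by parts. For $L\ge1$ this gives
$$\int_{|\tau|<L}|\hat z|^2\le C\Big(\int_{|\tau|>L}|\hat z|^2\Big)^{1/2}.$$
Letting $L\to\infty$ gives $\hat z=0$, a contradiction. □

**Remark.** Since $T_W$ is symmetric, the uniform bounds of Step 1 also hold in $L^1$. They remain valid when $z(1),\dots,z^{(r-1)}(1)$ are fixed at any attainable values, with no controllability assumption. To see this, continue the problem to $[1,1+L]$, with $u=0$ and with $y$ the polynomial of degree less than $r$ having the prescribed data at $1$. By scaling, the constant in Lemma 2 does not depend on $L$. The added cost is a quadratic penalty that enforces the endpoint constraint as $L\to\infty$.

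## 4. Lower Bounds

We first identify weights $W$ that can be produced by choosing targets in (1). The function
$$\psi_\alpha(\sigma)=\min_{v\in U}\left\{\sigma\cdot v+\tfrac\alpha2|v|^2\right\}$$
is concave on $R^m$. Let $\pi_\alpha(\sigma)$ be a Borel selection of minimizers. It is bounded, and at almost every point it is continuous and equals $\nabla\psi_\alpha$. For a smooth, compactly supported probability density $\rho$, put
$$\pi_\alpha^\rho(\sigma)=\int\pi_\alpha(\sigma+v)\rho(v)\,dv,\qquad W^\rho=-\nabla\pi^\rho_\alpha(0).$$
Let $\mathcal W_\alpha$ be the closure of the set of all $W^\rho$. It is a convex set of positive semidefinite matrices. Spreading out $\rho$ by dilation shows that it contains $0$.

**Lemma 3.** *If $\alpha\ge0$ and $W$ is a step function with values in $\mathcal W_\alpha$, then $\|T_W\|\le\kappa_\alpha$.*

*Proof.* Assume $\kappa_\alpha<\infty$, and fix $\sigma\in S^*(L^\infty)$. If $v\in C_c^\infty(0,1)$, then by (2) the control $\pi_\alpha(v)$ is optimal for the target $S\pi_\alpha(v)-(-1)^rv^{(r)}$. The same holds with $v+\sigma$ in place of $v$. Hence $d=\pi_\alpha(v+\sigma)-\pi_\alpha(v)$ satisfies
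$$\|Sd\|_\infty\le\kappa_\alpha\|Sd-(-1)^r\sigma^{(r)}\|_\infty.\tag{7}$$
This inequality contains no derivative of $v$, and it is preserved under bounded weak* limits of $d$.

A step function agrees with an element of $C_c^\infty$ outside a set of arbitrarily small measure, so (7) holds for step functions $v$. Letting $v$ oscillate rapidly, we obtain (7) for
$$d(t)=\int[\pi_\alpha(v+\sigma(t))-\pi_\alpha(v)]\,d\mu_t(v),$$
where $\mu_t$ is a finitely supported probability measure, piecewise constant in $t$. Since $\pi_\alpha$ is bounded and continuous almost everywhere, weak approximation allows $d\mu_t=\rho_t\,dv$, with $\rho_t$ piecewise constant in $t$.

Now replace $\sigma$ by $\varepsilon\sigma$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives (7) for $d=-W\sigma$, where $W(t)=W^{\rho_t}$. With $\sigma$ taken from (3), it reads $\|T_Wy\|_\infty\le\kappa_\alpha\|y\|_\infty$. Values in the closure are covered by (5). □

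**Lemma 4.** *The set $\mathcal W_0$ is a convex cone, and the following statements hold.*

(a) *If $U$ is a polytope, then $\alpha^{-1}\Pi_F\in\mathcal W_\alpha$ for every $\alpha>0$ and every face $F$, including $U$ itself. Also $\Pi_F\in\mathcal W_0$ for every edge $F$.*

(b) *If $U$ is not a polytope, there are infinitely many subspaces $V$ such that $\alpha^{-1}\Pi_V\in\mathcal W_\alpha$ for all $\alpha>0$. Also, infinitely many subspaces occur as ranges of matrices in $\mathcal W_0$.*

*Proof.* Let $\alpha>0$ and $v_0\in U$. As $\varepsilon\downarrow0$, the maps $v\mapsto(\pi(v_0+\varepsilon v)-v_0)/\varepsilon$ converge locally uniformly to the projection onto the tangent cone at $v_0$. If that projection equals $\Pi_V$ on an open set, averaging the Jacobians against a smooth density supported there gives $\alpha^{-1}\Pi_V\in\mathcal W_\alpha$.

For a polytope, take $v_0$ in the relative interior of $F$. In general, let $X$ be the subspace parallel to $U$. At a relative boundary point with a unique outer unit normal $\nu\in X$, we obtain $V=X\cap\nu^\perp$. Within its affine hull, $U$ is the intersection of the supporting half-spaces at such points [14, Theorem 18.8]. So infinitely many $\nu$ occur unless $U$ is a polytope.

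Now let $\alpha=0$. Since $\psi_0$ is positively homogeneous, dilating $\rho$ multiplies $W^\rho$ by any desired positive factor. Thus $\mathcal W_0$ is a cone. Near a vector exposing an edge $F=[v_1,v_2]$ of a polytope, $\psi_0(\sigma)=\min\{\sigma\cdot v_1,\sigma\cdot v_2\}$. A density concentrated there gives a positive multiple of $\Pi_F$.

For general $U$, we have $W^\rho=\int\rho\,dQ$, where $Q=-\nabla^2\psi_0$ is a positive semidefinite measure. Homogeneity gives $Q(dv)\,v=0$. Let $\nu\in\operatorname{supp}Q$, and let $\rho$ be positive at $\nu$ and supported within distance $\varepsilon$ of it. Then $W^\rho\ne0$ and $|W^\rho\nu|\le\varepsilon\operatorname{tr}W^\rho$. Normalizing and passing to a limit, we find a nonzero $W\in\mathcal W_0$ with $W\nu=0$.

If only finitely many ranges occur, it follows that $\operatorname{supp}Q$ lies in finitely many hyperplanes. Then $\psi_0$ is piecewise linear, and $U$ is a polytope. □

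There are two mechanisms of instability. The first uses two nearly equal subspaces to turn a small lasting displacement into a large brief one.

**Lemma 5.** *Let $W_1$ and $W_2$ be positive semidefinite matrices with ranges $V_1$ and $V_2$. Suppose that*
$$\theta=\max\{\operatorname{dist}(v,V_1):v\in V_2,\ |v|=1\}\in(0,\tfrac13],$$
*and that their nonzero eigenvalues are at least $h^{-2r}$, where $h=\theta^2$. Let $W$ equal $W_1$ on $(0,h)$, $W_2$ on $(2h,3h)$, and $0$ elsewhere. Then $\|T_W\|\ge c/\theta$, where $c$ depends only on $r$.*

*Proof.* Let $b_2$ attain the maximum, and put $b_1=\Pi_{V_1}b_2$ and $e=(b_2-b_1)/\theta$. Then $e$ is a unit vector orthogonal to $V_1$, and $|e\cdot v|\le\theta|v|$ on $V_2$. Fix a bounded scalar function $g$, supported in $[\frac12,1]$, such that $\int gq=q(0)$ for all polynomials $q$ of degree less than $r$. Put $y=ge$ and $z=T_Wy$.

Write $z=z_1+z_2$, according to the two intervals that carry the control. Each $z_i$ takes values in $V_i$. The function $z_1$ is a polynomial on $(h,1)$ and equals $z$ on $(h,2h)$, so it is bounded by $C\|z\|_\infty$ on $(h,4h)$. The function $z_2$ equals a polynomial $q$ on $(3h,1)$. This polynomial is bounded by $C\|z\|_\infty$ on $(3h,4h)$, hence also at $0$. Therefore
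$$\langle y,z\rangle=e\cdot q(0)\le C\theta\|z\|_\infty.\tag{8}$$

For a lower bound, let $\zeta$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Put
$$\bar z(t)=\zeta(t/h-2)\,b_2-\zeta(t/h)\,b_1,\qquad\bar u=\bar z^{(r)} .$$
Then $\bar u(t)$ is in the range of $W(t)$, and $\bar z=\theta e$ for $t\ge3h$. Moreover,
$$\|\bar z\|_2^2+\langle\bar u,W^+\bar u\rangle\le C(h+\theta^2)\le C\theta^2.$$
By (3), (4), and the Schwarz inequality,
$$\theta=\langle y,\bar z\rangle=\langle z,\bar z\rangle-\langle\sigma,\bar u\rangle\le C\theta\,\langle y,z\rangle^{1/2}.$$
Thus $\langle y,z\rangle\ge c$, and (8) completes the proof. □

The second mechanism needs only finitely many directions. The small angle is replaced by a short delay between two impulses. We write $\delta_t$ for the unit mass at $t$.

**Lemma 6.** *Let $r\ge2$, let $W_0$ be positive semidefinite, and let $b_1,b_2$ be independent unit vectors in its range with $b_1^TW_0^+b_2\ne0$. Put $\ell=h^{r-1/2}$ and*
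$$W=h^{1-2r}\Big(W_0\,\delta_0+b_1b_1^T\,\delta_\ell+b_2b_2^T\sum_{j=1}^r\delta_{jh}\Big).$$
*Then $\|T_W\|\ge ch^{-1/2}$ for all small $h>0$.*

*Proof.* We construct a solution of (3). Let $\beta_j=(-1)^j\binom rj$. The B-spline $\zeta(t)=\sum_{j=0}^r\beta_jk(t-j)$ is nonzero and supported in $[0,r]$. Let $\xi$ solve $(-1)^r\xi^{(r)}=\zeta$ and vanish for $t\ge r$. Choose a polynomial $q$ of degree less than $r$ with $(\xi+q)(j)=-\beta_j$ for $1\le j\le r$.

By hypothesis, there is a scalar $a_1$ for which
$$v=-W_0^+(b_2-a_1b_1)-(\xi+q)(0)\,b_2$$
is orthogonal to $b_2$. Choose $e$ with $e\cdot b_1=1$ and $e\cdot b_2=0$, and put
$$a_2=-a_1-b_1\cdot v-(b_1\cdot b_2)(\xi+q)(\ell/h).$$
This number is bounded as $h\downarrow0$. Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ near $1$, and define
$$\sigma(t)=h^r\Big[\xi(t/h)\,b_2+\chi(t)\big(q(t/h)\,b_2+v+a_2\,(t/\ell)\,e\big)\Big].$$
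For $rh\le\frac12$, evaluation at $0$, $\ell$, and the points $jh$ gives
$$-W\sigma=h^{1-r}\Big(b_2\sum_{j=0}^r\beta_j\delta_{jh}+a_1b_1(\delta_\ell-\delta_0)\Big).$$
Since $k$ is locally Lipschitz for $r\geq2$, we have, uniformly on $[0,1]$,
$$z=-S(W\sigma)=\zeta(t/h)\,b_2+O(\ell h^{1-r}),\qquad(-1)^r\sigma^{(r)}=\zeta(t/h)\,b_2+O(h+h^r/\ell).$$
Thus (3) holds with $y=z-(-1)^r\sigma^{(r)}=O(h^{1/2})$, while $\|z\|_\infty\ge c$. □

*Completion of the proof of Theorem 1.*

*Step 1 (Sets That Are Not Polytopes).* By compactness, any infinite family of subspaces contains distinct pairs of equal dimension for which $\theta$ is arbitrarily small. Apply Lemmas 3, 4(b), and 5 with $W_i=\alpha^{-1}\Pi_{V_i}$ and $\alpha=\theta^{4r}$. This gives $\kappa_\alpha\ge c\alpha^{-1/(4r)}$ along a sequence $\alpha\downarrow0$. For a ball, every hyperplane of $X$ occurs in the proof of Lemma 4, so every small $\theta$ is available. For $\alpha=0$, scale the matrices within the cone $\mathcal W_0$ until Lemma 5 applies. This gives $\kappa_0=\infty$.

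*Step 2 (Polytopes, $r\ge2$).* A polytope whose distinct edge directions are independent is a parallelotope. Indeed, in coordinates along those directions, each facet is parallel to a coordinate hyperplane.

If $U$ is not a box, it therefore has unit edge directions $b_1,b_2$ that are neither parallel nor orthogonal. Apply Lemma 6 with $W_0=\Pi_U$. Spread each point mass over an interval of length $\alpha h^{1-2r}$. For small $\alpha$, Lemma 4(a) shows that this gives a step function with values in $\mathcal W_\alpha$. Lemma 3 and (5) yield $\liminf_{\alpha\downarrow0}\kappa_\alpha\ge ch^{-1/2}$ for each small $h$. Hence $\kappa_\alpha\to\infty$.

If $U$ is not a parallelotope, take a minimal dependent set $b_1,\dots,b_n$ of edge directions. Then $n\ge3$, and we can scale the vectors so that $\sum b_i=0$. The matrix $W_0=\sum b_ib_i^T$ lies in $\mathcal W_0$. The numbers $b_i^TW_0^+b_j$ are the entries of the projector onto $(1,\dots,1)^\perp$, so $b_1^TW_0^+b_2=-1/n$. Lemma 6 applies to the normalized vectors $b_1,b_2$. Its measure is a weak* limit of step functions with values in the cone $\mathcal W_0$, so $\kappa_0=\infty$. Parts (a)–(c) are now proved.

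*Step 3 (Local Failure).* Translate $U$ so that $v_0=0$, and choose $\nu$ with $\nu\cdot v<0$ on $U\setminus\{0\}$. Suppose that $z_0$ has Lipschitz constant $\kappa$ near $y=0$.

Given any $y\in L^\infty$, consider the problem with $\alpha=0$ on $[-L,1]$, with zero data at $-L$. Take the target to be $0$ on $[-L,-1)$, $\sqrt L\,\nu$ on $[-1,0)$, and $y$ on $[0,1]$. Let $z^L(y)$ be the optimal state. Rescaling time to the unit interval multiplies states and targets by $(L+1)^{-r}$. Hence, for fixed $y,y'$ and large $L$,
$$\|z^L(y)-z^L(y')\|_\infty\le\kappa\|y-y'\|_\infty.$$

The function $-\nu\cdot z^L$ is nonnegative and nondecreasing. Comparison with the extension of $z_0(y)$ by zero gives
$$\int_{-L}^0|z^L|^2+2\sqrt L\int_{-1}^0|\nu\cdot z^L|+\|z^L-y\|_2^2\le\|z_0(y)-y\|_2^2 .$$
Since $U$ is bounded, a subsequence of $z^L$ converges locally in $C^{r-1}$ to some $z$ with $z^{(r)}\in U$. On $(-\infty,0]$ we have $\nu\cdot z=0$, hence $z^{(r)}=0$, and hence $z=0$ by square integrability. So $z$ is feasible in (1), and the displayed inequality gives $z=z_0(y)$. It follows that $\kappa_0\le\kappa$, which proves (d). □

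## 5. Nonlinear Control Problems

Consider the problem
$$\begin{aligned}&\text{minimize}&&\int_0^1\left[\varphi(t,Dx)-y\cdot Dx+\tfrac\alpha2|u|^2\right]dt\\&\text{subject to}&&\dot x=Ax+Bu+f(t,Dx)+s,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e.},\end{aligned}\tag{9}$$
with parameter $p=(y,s,a)\in L^\infty\times L^1\times R^n$. The matrices $A$, $B$, and $D$ are constant. The functions $\varphi$ and $f$, and their first two derivatives with respect to the output $\eta=Dx$, are continuous in $(t,\eta)$. We assume that the output has relative degree $r$:
$$DA^jB=0\quad\text{for }0\le j\le r-2,\qquad G=DA^{r-1}B\ \text{ is injective}.$$
For $D=I$ and $r=1$, this includes every such system $\dot x=f(t,x)+Bu$ with $B$ injective.

With $H=\varphi+\lambda^Tf$, the adjoint equation is
$$-\dot\lambda=A^T\lambda+D^T(\nabla_\eta H-y),\qquad\lambda(1)=0.$$
The Minimum Principle is the second relation in (2), with $\sigma=B^T\lambda$. Suppose that $(x_*,u_*,\lambda_*)$ satisfies these conditions for $\alpha=0$ and $p=p_*$.

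Let $U$ be a polytope. Let $V_\varepsilon(t)$ be the span of the differences of those vertices $v$ for which $\sigma_*(t)\cdot(v-u_*(t))<\varepsilon$. We make the following assumption.

**Output Coercivity.** There are $\varepsilon,\gamma>0$ such that
$$\langle\nabla^2_{\eta\eta}H_*\,Dx,Dx\rangle\ge\gamma\|Dx\|_2^2$$
whenever $\dot x=(A+\nabla_\eta f_*D)x+Bu$, $x(0)=0$, $u\in L^\infty$, and $u(t)\in V_\varepsilon(t)$ a.e.

**Theorem 2.** *Let $U$ be a polytope if $r=1$ and a box if $r\ge2$, and assume Output Coercivity. There are $\delta,\kappa,\alpha_0>0$ and a neighborhood $P$ of $p_*$ with the following properties. For $p\in P$ and $0\le\alpha\le\alpha_0$, problem* (9) *has exactly one minimizer among the feasible pairs with $\|Dx-Dx_*\|_\infty<\delta$. It satisfies the Minimum Principle, and*
$$\|Dx_{p,\alpha}-Dx_{q,\alpha}\|_\infty+\|\lambda_{p,\alpha}-\lambda_{q,\alpha}\|_{W^{1,\infty}}\le\kappa\|p-q\|\tag{10}$$
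*for all $p,q\in P$ and $0\le\alpha\le\alpha_0$.*

*Proof.* Below, closeness of $z$ to $z_*$ refers to $L^\infty$.

*Step 1 (Goh's Transformation).* Following [10], put $z=Su$ and $\xi=x-\sum_{j=0}^{r-1}A^jBz^{(r-1-j)}$. Then
$$\dot\xi=A\xi+A^rBz+f(t,\eta)+s,\qquad\xi(0)=a,\qquad\eta=D\xi+Gz .$$
Regard $z\in L^\infty$ as the control of this system, and write the cost as $J_p(z)+\frac\alpha2\|u\|_2^2$. Near $(z_*,p_*)$, both $\eta\in L^\infty$ and $\lambda\in W^{1,\infty}$ are Lipschitz functions of $(z,p)$. Substituting $z=G^+(\eta-D\xi)$ in the differential equation shows that $z$ is in turn a Lipschitz function of $(\eta,p)$.

Differentiation gives
$$\nabla J_p(z)=G^T(\nabla_\eta H-y)+(A^rB)^T\lambda,\qquad S^*\nabla J_p(z)=B^T\lambda=\sigma .$$
The operator $\nabla^2J_p(z)$ is multiplication by $M=G^T\nabla_{\eta\eta}^2H\,G$ plus an integral operator with a bounded kernel. Both $M$ and the kernel depend continuously on $(z,p)$ in the maximum norm, and $M_*$ is continuous in $t$.

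In the linearized system, the same substitution gives $\|Su\|_2\le C\|Dx\|_2$. So Output Coercivity implies, for $(z,p)$ near $(z_*,p_*)$,
$$\langle\nabla^2J_p(z)Su,Su\rangle\ge c\|Su\|_2^2\quad\text{whenever }u(t)\in V_\varepsilon(t)\text{ a.e.}\tag{11}$$

*Step 2 (Restriction to Faces).* At each time, consider the face of $U$ on which $\sigma_*\cdot v$ is least. By continuity and compactness, $[0,1]$ has a finite cover by relatively open intervals $O_i$, with associated faces $F_i$ and a number $\varepsilon'>0$, such that for $t\in O_i$:

- $F_i-F_i\subset V_\varepsilon(t)$;
- $\sigma_*(t)\cdot(v-v')\ge\varepsilon'$ for every vertex $v\notin F_i$ and every $v'\in F_i$.

Let $F(t)$ be the intersection of the $F_i$ with $t\in O_i$. Then $u_*(t)\in F(t)$, and
$$\sigma_*(t)\cdot(v-u_*(t))\ge\varepsilon'\quad\text{for every vertex }v\notin F(t).\tag{12}$$

We now use the $L^1$ complementarity idea of [7]. Write a feasible control $u$ measurably as a convex combination of vertices. Let $\theta(t)$ be the total weight of the vertices outside $F(t)$, and obtain $\bar u(t)\in F(t)$ by replacing those vertices with $u_*(t)$. Then $|u-\bar u|\le C\theta$ and
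$$\varepsilon'\theta\le\sigma_*\cdot(u-\bar u)\le\sigma_*\cdot(u-u_*).$$
The integral of the last expression is $\langle\nabla J_{p_*}(z_*),Su-z_*\rangle$. Hence $\|S\bar u-z_*\|_\infty\le C\|Su-z_*\|_\infty$.

If $(Su,p,\alpha)$ is near $(z_*,p_*,0)$, the gradient of the cost with respect to the control is therefore uniformly near $\sigma_*$ on the segment from $\bar u$ to $u$. Consequently,
$$\operatorname{cost}(u)\ge\operatorname{cost}(\bar u)+\tfrac12\varepsilon'\|\theta\|_1.\tag{13}$$

*Step 3 (Existence).* Fix a small $\delta_1>0$. The controls with $u(t)\in F(t)$ and $\|Su-z_*\|_\infty\le\delta_1$ form a weakly compact convex subset of $L^2$. By (11), the cost is strictly convex on this set. It has a unique minimizer $u_{p,\alpha}$ there, and $u_{p_*,0}=u_*$. By compactness of $S$ and uniqueness, $Su_{p,\alpha}$ depends continuously on $(p,\alpha)$ in $L^\infty$.

For $(p,\alpha)$ near $(p_*,0)$, the constraint involving $\delta_1$ is thus inactive. The Minimum Principle then holds on $F(t)$, and by (12) it holds on $U$. By (13), $u_{p,\alpha}$ is the only minimizer with output in a fixed neighborhood of $Dx_*$.

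*Step 4 (The Estimate).* Let $\alpha>0$, and let $\Delta$ denote the difference of the solutions for $p$ and $q$. Applying the argument for (6) to the projection onto $F(t)$ gives $\Delta u=-W\Delta\sigma$. Here $W$ is as in Lemma 2, and $w_b(t)=0$ unless $b$ is parallel to $F(t)$. In particular, $\langle\Delta\sigma,\Delta u\rangle\le0$, so (11) yields $\|\Delta z\|_2\le C\|p-q\|$. By Step 1,
$$\Delta\sigma=S^*(M_*\Delta z-g),\qquad\|g\|_\infty\le\omega\|\Delta z\|_\infty+C\|p-q\|,\tag{14}$$
where $\omega$ can be made arbitrarily small by shrinking $P$ and $\alpha_0$.

Fix $t_0\in O_i$. Let $V$ be the subspace parallel to $F_i$, and let $M_0$ be the compression of $M_*(t_0)$ to $V$. Testing (11) with $Su$ concentrated near $t_0$ shows that $M_0$ is positive definite. Choose a smooth $\chi$ with $0\le\chi\le1$, supported in $O_i$ and equal to one near $t_0$. Put $\tilde z=S(\chi\Delta u)$ and $\tilde\sigma=\chi\Delta\sigma$. Integration by parts and the Leibniz rule give
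$$\|\tilde z-\chi\Delta z\|_\infty\le C_\chi\|\Delta z\|_2,\qquad\tilde z=-S(W\tilde\sigma),\qquad\tilde\sigma=S^*(M_*(t_0)\tilde z-\tilde g),$$
where
$$\|\tilde g\|_\infty\le\|\chi(M_*-M_*(t_0))\|_\infty\|\Delta z\|_\infty+C_\chi(\|\Delta z\|_2+\|g\|_\infty).$$

Only directions $b\in V$ occur on the support of $\chi$. The pair $(M_0^{1/2}\tilde z,\,M_0^{-1/2}\Pi_V\tilde\sigma)$ therefore solves a system (3), with directions $M_0^{1/2}b$ and target $M_0^{-1/2}\Pi_V\tilde g$. Lemma 2 gives $\|\tilde z\|_\infty\le C(t_0)\|\tilde g\|_\infty$, with a constant independent of $\chi$, $p$, $q$, and $\alpha$. If the support of $\chi$ is small enough, then
$$\|\chi\Delta z\|_\infty\le\tfrac12\|\Delta z\|_\infty+C(\|\Delta z\|_2+\|g\|_\infty).$$

Finitely many of the sets $\{\chi=1\}$ cover $[0,1]$, so $\|\Delta z\|_\infty\le C(\|\Delta z\|_2+\|g\|_\infty)$. Taking $\omega$ small in (14) gives $\|\Delta z\|_\infty\le C\|p-q\|$, and (10) follows from Step 1. The case $\alpha=0$ follows from the continuity established in Step 3. □

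**Remark.** Output Coercivity holds whenever $f$ is affine in $\eta$ and $\varphi$ is strongly convex in $\eta$, uniformly in $t$. Fuller's chattering problem with a free terminal state is an example. For $\alpha=0$, Theorem 2 covers parallelotopes after an affine change of the control. Since (1) is a special case of (9), Theorem 1(d) shows that no other compact convex control set can be admitted at $\alpha=0$, even if coercivity is assumed for all $u$.

## Appendix. Spline Projectors

We prove Lemma 1. The argument combines a weighted energy identity in the spirit of Mayboroda and Maz'ya [12], Widman's hole-filling device [17], and a norm going back to Beurling [3]. Constants depend only on $r$ and $\mathcal B$, and we may assume that $\mathcal B$ spans $R^m$.

We work on the real line. Give each $b\in\mathcal B$ finitely many *knots*, with multiplicities at most $r$ and at least $r$ knots in all. Knots and zeros are counted with multiplicity. Call $\sigma\in H^r_{\rm loc}$ *admissible* if each $b\cdot\sigma$ vanishes at the knots of $b$. Multiplication by a smooth scalar function preserves admissibility.

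Let $N$ be the set of derivatives $\sigma^{(r)}\in L^2(R)$ of admissible functions. It is defined by finitely many continuous linear conditions, so it is closed. Let $\mathcal P$ be the orthogonal projector onto $N^\perp$. Every $z\in N^\perp$ is a polynomial of degree less than $r$ on each interval without knots, and so has compact support. Thus $\int z\cdot\sigma^{(r)}=0$ for all admissible $\sigma$.

For an interval $J$, let $V(J)$ be the span of those $b$ having at least $r$ knots in $J$. Suppose that $\sigma$ takes values in a subspace spanned by vectors $b\in\mathcal B$ for which $b\cdot\sigma$ has $r$ zeros in $J$. Then Rolle's theorem gives
$$|\sigma^{(r-j)}|\le C|J|^{j-1}\int_J|\sigma^{(r)}|\quad\text{on }J,\qquad1\le j\le r.\tag{15}$$

Define
$$\|z\|_*=\sum_{j=-\infty}^{\infty}2^{j/2}\|z\|_{L^2(2^{j-1}<|t|\le2^j)} .$$
Then $\|z\|_1\le\|z\|_*$, and $\|z\|_*\le Ch^{1/2}\|z\|_2$ if $z$ is supported in $[-h,h]$. An *atom of radius $h$* is a function $g$ supported in $[-h,h]$ with $\|g\|_2\le h^{-1/2}$.

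*Step 1 (A Reverse Inequality).* Let $J$ be a bounded open interval not containing $0$. Call $z$ *homogeneous on $J$* if both of the following hold:

- $z=\sigma^{(r)}$ for some $\sigma\in H^r(J)$ satisfying the knot conditions in $J$;
- $z$ is orthogonal to the $r$th derivatives of admissible functions compactly supported in $J$.

We claim that such a function satisfies
$$\|z1_J\|_*\le C\Big(\int_J|t|\,|z|^2\Big)^{1/2}.\tag{16}$$

Take $J=(a_0,a)\subset(0,\infty)$. Let $V$ be the span of the directions having at least one knot in $J$, and use induction on $\dim V$. If $V=\{0\}$, then $z$ is a polynomial. Its $L^2$ norm is controlled by its norm on the right half of $J$, where $t\ge a/2$, and (16) follows. In general, the component of $z$ orthogonal to $V$ is a polynomial, and $\Pi_Vz$ is homogeneous. So we may assume that $z$ and $\sigma$ take values in $V$.

Choose consecutive intervals $J_i=(a_{i-1},a_i]\subset J$, $1\le i\le n$, each as short as possible subject to $V(J_i)=V$, until no more can be chosen. Let $J_{n+1}$ be the remainder, and put $e_i=\int_{J_i}t|z|^2$. For every $i$, $V(\operatorname{int}J_i)$ is a proper subspace of $V$. The directions outside it have at most $(r-1)|\mathcal B|$ knots in $\operatorname{int}J_i$. Cutting at these knots and applying the induction hypothesis gives
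$$\|z1_{J_i}\|_1\le\|z1_{J_i}\|_*\le C\sqrt{e_i}.\tag{17}$$

For $\rho\in C_c^\infty(J)$, expand the relation $\int z\cdot(\rho\sigma)^{(r)}=0$. Since $2z\cdot\sigma^{(r-1)}$ is the derivative of $|\sigma^{(r-1)}|^2$, we obtain
$$\int\rho|z|^2=\frac r2\int\rho''|\sigma^{(r-1)}|^2-\sum_{j=2}^r\binom rj\int\rho^{(j)}z\cdot\sigma^{(r-j)}.\tag{18}$$

Given $i<l\le n$, take $\rho=t\chi$, where $\chi$ rises smoothly from $0$ to $1$ across $J_i$ and returns to $0$ across $J_l$. The derivatives of $\rho$ of order $j\ge2$ vanish outside these two intervals, and are bounded by $Ca_i|J_i|^{-j}$ on $J_i$. By (15), (17), and the Schwarz inequality, the contribution of $J_i$ to the right side of (18) is at most
$$C\frac{a_i}{|J_i|}\|z1_{J_i}\|_1^2\le C\|z1_{J_i}\|_1^2+Ca_{i-1}\|z1_{J_i}\|_2^2\le Ce_i .$$
The same holds for $J_l$. Hence $\sum_{i<j<l}e_j\le C(e_i+e_l)$.

The sums $E_i=e_i+\dots+e_{n+1-i}$ therefore satisfy $E_{i+1}\le C(E_i-E_{i+1})$, so they decrease geometrically. It follows that $\sum\sqrt{e_i}\le C(\sum e_i)^{1/2}$. Together with (17), this proves (16).

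*Step 2 (Atoms Covering Enough Knots).* Let $g$ be an atom of radius $h$, and suppose that $V([-h,h])=R^m$. Put $z=\mathcal Pg$, and write $z-g=\sigma^{(r)}$ with $\sigma$ admissible. Both $z$ and $\sigma^{(r)}$ have $L^2$ norm at most $h^{-1/2}$. By (15), $|\sigma^{(r-j)}|\le Ch^{j-1}$ on $[-2h,2h]$.

Take a smooth $\rho\ge0$ that vanishes on $[-h,h]$, equals $|t|$ for $|t|\ge2h$, and satisfies $|\rho^{(j)}|\le Ch^{1-j}$ for the orders $j\ge2$ in (18). The calculation of (18) now gives the inequality "$\le$", because the boundary terms at infinity add
$$\tfrac r2\left(|\sigma^{(r-1)}(+\infty)|^2+|\sigma^{(r-1)}(-\infty)|^2\right)$$
to the left side. The right side is bounded by $C$, so $\int|t||z|^2\le C$. Since $z$ is homogeneous on each side of $[-h,h]$, (16) yields $\|\mathcal Pg\|_*\le C$.

*Step 3 (All Atoms).* We prove the same bound for every atom, by downward induction on the dimension of $V=V([-h,h])$. Suppose that $V\ne R^m$. Apply Step 2 within $V$ to the atom $\Pi_Vg$, keeping only the directions in $\mathcal B\cap V$. This gives a $V$-valued $z'\in N^\perp$ with $\|z'\|_*\le C$. The remainder $g'=g-z'$ satisfies $\Pi_Vg'=\sigma_V^{(r)}$, where $\sigma_V$ is $V$-valued and meets the knot conditions for all $b\in V$.

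Let $h'>h$ be the least radius for which $V([-h',h'])\ne V$. Each $b\notin V$ has at most $r-1$ knots in $(-h',h')$. Choose vectors $b_i\in\mathcal B$ whose projections form a basis of $V^\perp$. If $\mathcal B$ is independent, these are all the directions outside $V$. If $r=1$, no direction outside $V$ has a knot in $(-h',h')$.

Add to $\sigma_V$ a $V^\perp$-valued $r$-fold primitive of $\Pi_{V^\perp}g'$, and call the sum $\sigma$. By Hermite interpolation, the primitive can be chosen so that each $b_i\cdot\sigma$ has $r$ zeros in $(-h',h')$, including the knots of $b_i$ there. In either case, $\sigma$ satisfies every knot condition in $(-h',h')$. Since $\|g'\|_1\le C$, (15) gives $|\sigma^{(r-j)}|\le C(h')^{j-1}$ on this interval.

Let $\chi$ be a cutoff at scale $h'$, supported in $(-h',h')$ and equal to one on its middle half. Then $\chi\sigma$ is admissible, and $(\chi\sigma)^{(r)}=\chi g'+g''$, where $g''$ is a bounded multiple of an atom of radius $h'$. Hence
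$$\mathcal Pg=z'+\mathcal P\big((1-\chi)g'-g''\big).$$
Since $\|g'\|_*\le C$, dyadic decomposition writes $(1-\chi)g'$ as a finite combination of atoms of radius at least $h'$, with absolute coefficients summing to at most $C$. The induction hypothesis applies to all these atoms, so $\|\mathcal Pg\|_*\le C$.

*Step 4 (Conclusion).* The origin was arbitrary, so $\|\mathcal P(v1_J)\|_1\le C|v||J|$ for every vector $v$ and bounded interval $J$. By density, $\mathcal P$ is bounded on $L^1$, and by symmetry it is bounded on $L^\infty$.

Given the family in Lemma 1, let $\tau$ be a simple knot of $b$ for each member $b\,k(\cdot-\tau)$, and give every direction an $r$-fold knot at $1$. Extend functions on $(0,1)$ by zero. Integration by parts shows that the members of the family lie in $N^\perp$. If $g\in L^2(0,1)$ is orthogonal to all of them, then its $r$-fold primitive vanishing on $[1,\infty)$ is admissible, so $g\in N$. Thus the projector of Lemma 1 is the restriction of $\mathcal P$. □
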